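\documentclass[11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{{\downarrow\downarrow}}

\begin{document}

\title{Doubly minimized Petz and sandwiched R\'enyi mutual information:\\
An elementary proof of additivity and duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimizing the Petz or the sandwiched divergence of order $\alpha$ between a bipartite quantum state and a product state, over both tensor factors, gives the doubly minimized Petz or sandwiched R\'enyi mutual information.
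For finite-dimensional systems, Burri proved that the former is additive for $\alpha\in[1/2,2]$, and that the latter is additive for $\alpha\in[2/3,\infty]$ and obeys a minimax duality relation in this range ($\alpha\neq1$).
In this work, we derive all three results from one elementary argument.
A contraction estimate based on the L\"owner-Heinz inequality settles the Petz case, and a tangent-plane inequality reduces the sandwiched case to a problem of Petz type.
Neither the convexity of the minimization problem nor a minimax theorem is needed.
The argument also extends additivity in the Petz case to all $\alpha\in[1/2,\infty)$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and background}
When an information measure is additive, its value on many independent copies of a state is determined by a single copy.
For measures defined by an optimization, this is usually the hardest of the basic properties to prove, because the optimization may correlate the copies.
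This paper deals with two R\'enyi versions of the mutual information that are of this kind.

\paragraph*{Classical mutual information.}
The mutual information of a distribution $P_{XY}$ is the smallest Kullback-Leibler divergence from $P_{XY}$ to a product distribution.
Using the R\'enyi divergence instead leads to the quantity $\inf_{Q_X,R_Y}D_\alpha(P_{XY}\|Q_XR_Y)$ of~\cite{tomamichel2018operational,lapidoth2019two}.
It is additive, and its minimizer is unique for $\alpha\in(\frac12,\infty)$~\cite{lapidoth2019two}.

\paragraph*{Quantum mutual information.}
For a state $\rho_{AB}$ of a finite-dimensional system, the Petz divergence $D_\alpha$~\cite{petz1986quasi} and the sandwiched divergence $\widetilde D_\alpha$~\cite{mueller2013quantum,wilde2014strong} give rise to
\begin{align}
I_\alpha^\dd(A:B)_\rho&\coloneqq\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),
\label{eq:prmi}\\
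\widetilde I_\alpha^\dd(A:B)_\rho&\coloneqq\inf_{\sigma_A,\tau_B}\widetilde D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),
\label{eq:srmi}
\end{align}
where $\sigma_A$ and $\tau_B$ range over quantum states.
These are known as the \emph{doubly minimized Petz R\'enyi mutual information (PRMI)} and the \emph{doubly minimized sandwiched R\'enyi mutual information (SRMI)}.
Both describe exponents in binary state discrimination~\cite{burri2024operational}, and the second also occurs in convex splitting~\cite{cheng2023tight} and in decoupling~\cite{li2024operational}.

Additivity of~\eqref{eq:srmi} for $\alpha\in(1,\infty)$ was shown in~\cite{cheng2023tight} by proving joint convexity in $(\sigma_A,\tau_B)$ and deducing a fixed-point characterization of the minimizers.
Burri~\cite{burri2024properties} proved additivity of~\eqref{eq:prmi} for $\alpha\in[\frac12,2]$ and of~\eqref{eq:srmi} for $\alpha\in[\frac23,\infty]$, together with a duality relation for~\eqref{eq:srmi}.
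The recent review~\cite{rubboli2026entropic} reports the same ranges of additivity.
Both additivity proofs in~\cite{burri2024properties} pass to a purifying system.
There they characterize optimizers by means of Fr\'echet derivatives of matrix powers and the concavity and convexity theorems for $\sigma\mapsto\tr[(X^\dagger\sigma^\gamma X)^\beta]$~\cite{epstein1973remarks,carlen2008minkowski,hiai2013concavity}.
In addition, the Petz case uses a joint concavity theorem with its equality conditions, and the sandwiched case uses Sion's minimax theorem.

\subsection{Overview of results}
We give a short common proof of the three results highlighted in the abstract of~\cite{burri2024properties}, which are Theorems~2~(d), 3~(d), and 3~(e) there.
That paper lists many further properties, which we do not revisit, and none of its results is used here.

\emph{Optimizers and fixed points.}
Both minimization problems amount to optimizing $\tr[(\omega^{s/2}K\omega^{s/2})^z]$ over product states $\omega$, for suitable $K,s,z$.
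The conditions $\alpha>\frac12$ (Petz) and $\alpha>\frac23$ (sandwiched) both turn into $s<\frac12$.
For $\alpha\notin\{1,\infty\}$ in these ranges, and after restriction to the supports of the marginals, Theorem~\ref{thm:fixed} identifies the optimizer as the only positive definite solution of a fixed-point equation.
The proof has three steps.
\begin{enumerate}[label=(\roman*),noitemsep]
\item An optimizer exists and is stationary, so it is a fixed point.
\item For $z=1$, there is at most one fixed point, by the L\"owner-Heinz inequality for the exponent $\frac{s}{1-s}\in(-1,1)$. This fixed point must therefore be the optimizer.
\item For $z\neq1$, a fixed point is also a fixed point of the linearized problem, which has $z=1$. The tangent-plane inequality for $M\mapsto\tr[M^z]$ transfers its optimality back.
\end{enumerate}
Steps~(ii) and~(iii) take a few lines each.
They replace the joint concavity theorem, the theorems of~\cite{epstein1973remarks,carlen2008minkowski,hiai2013concavity}, the passage to a purifying system, and the minimax theorem.
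Step~(i) differentiates only traces of powers.

\emph{Additivity.}
A tensor product of fixed points is a fixed point.
With a limit at the endpoints, this gives additivity of the doubly minimized PRMI for $\alpha\in[\frac12,\infty)$ and of the doubly minimized SRMI for $\alpha\in[\frac23,\infty]$ (Theorem~\ref{thm:add}).
We are not aware of an earlier proof for the Petz case with $\alpha>2$.
We do not decide the sandwiched case for $\alpha\in[\frac12,\frac23)$, where additivity was conjectured in~\cite{li2024operational}.

\emph{Duality.}
The duality relation is no longer needed for additivity.
It follows from step~(iii), which supplies an explicit saddle point away from the endpoints.
In this way we obtain it for $\alpha\in[\frac23,1)\cup(1,\infty]$ (Theorem~\ref{thm:dual}).

\paragraph*{Related work.}
Tensorizing a fixed-point equation is an established route to additivity~\cite{cheng2023tight,burri2024properties,rubboli2024quantum}, and fixed-point equations of the present type appear in~\cite{hayashi2016correlation}.
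In these works, convexity is what makes a fixed point optimal.
Deducing optimality from uniqueness instead is an idea from nonlinear Perron-Frobenius theory~\cite{birkhoff1957extensions,boyd1974power}; see~\cite{shahverdikondori2022computing} for that theory in the context of completely positive maps.

The closest precedents for step~(ii) concern algorithms.
Alternating minimization contracts Hilbert's projective metric in the classical case for $\alpha\in(\frac12,\infty)$~\cite{tsai2024linear}, and for~\eqref{eq:prmi} with $\alpha\in(1,2]$~\cite{burri2025alternating}.
The latter work measures the distance between the states themselves and leaves the extension of this method to $\alpha\in(\frac12,1)$ open.
We measure the distance between their powers $\sigma^{1-\alpha}$, a device used in~\cite{chu2025linearly} for the Petz-Augustin mean.
The linearization in step~(iii) is in the spirit of the variational formula of~\cite{frank2013monotonicity}.
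Our treatment of supports adapts arguments from~\cite{burri2024properties}, and the three-party expression in the proof of duality goes back to~\cite{mueller2013quantum,beigi2013sandwiched,hayashi2016correlation}.
Finally, Petz additivity for $\alpha\in[\frac12,1)$ can also be read off from the multiplicativity of $q\to p$ norms of completely positive maps for $q\geq p$, which was proved with operator space methods in~\cite{devetak2006multiplicativity}. We do not use that result.

\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation~(\ref{ssec:notation}), recalls three textbook facts about matrices~(\ref{ssec:matrix}), and defines the divergences~(\ref{ssec:div}).
Section~\ref{sec:main} states Theorems~\ref{thm:fixed},~\ref{thm:add}, and~\ref{thm:dual}, whose proofs form the three appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}\label{ssec:notation}
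All Hilbert spaces are complex and finite-dimensional, $d_A$ is the dimension of $A$, and $AB$ stands for $A\otimes B$.
Logarithms are natural, and tensor factors of the identity are suppressed.
The marginals of an operator $K$ on $AB$ are $K_A\coloneqq\tr_B[K]$ and $K_B\coloneqq\tr_A[K]$.
Powers of $X\geq0$ are taken on its support.
We write $\|X\|_p\coloneqq\tr[X^p]^{1/p}$ for $p\in(0,\infty)$, and $\|X\|_\infty$ for the largest eigenvalue.
The relation $X\ll Y$ means $\supp(X)\subseteq\supp(Y)$, and $X\propto Y$ means equality up to a positive factor.

We write $\cS(A)$ for the states on $A$, $\cS_{>0}(A)$ for the positive definite states, and $\cS_{\sim X}(A)$ for the states with the same support as $X$.
The compact set of product states $\omega=\sigma\otimes\tau$ with $\sigma\in\cS(A),\tau\in\cS(B)$ is denoted by $\cP$, and the set of its positive definite elements by $\cP_{>0}$.

\subsection{Matrix inequalities}\label{ssec:matrix}

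\begin{rem}[Standard facts]\label{rem:facts}
We use the following results. The third is needed only for duality.
\begin{enumerate}[label=(\alph*)]
\item \emph{L\"owner-Heinz inequality:}~\cite[Section~V.1]{bhatia1997matrix}
If $0<X\leq Y$, then $X^r\leq Y^r$ for $r\in[0,1]$ and $X^r\geq Y^r$ for $r\in[-1,0]$.
\item \emph{Traces of powers:}~\cite[Section~2]{carlen2010trace}
For real $z$, the function $M\mapsto\tr[M^z]$ is differentiable on $M>0$, with gradient $zM^{z-1}$.
On $M\geq0$, it is concave for $z\in(0,1]$ and convex for $z\in[1,\infty)$.
Hence, for $M>0$ and $N\geq0$,
\begin{equation}\label{eq:tangent}
\tr[N^z]-\tr[M^z]\leq z\tr[M^{z-1}(N-M)]\qquad\text{if }z\in(0,1],
\end{equation}
and the reverse inequality holds if $z\in[1,\infty)$.
\item \emph{H\"older and reverse H\"older inequality:}~\cite[Lemma~3.2]{tomamichel2016quantum}
For $N\geq0$ on $A$,
\begin{equation}\label{eq:holder}
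\|N\|_{\frac1{1-t}}=
\begin{cases}
\sup_{\nu\in\cS(A)}\tr[N\nu^t]&\text{if }t\in(0,1],\\
\inf_{\nu\in\cS_{>0}(A)}\tr[N\nu^t]&\text{if }t\in(-\infty,0).
\end{cases}
\end{equation}
\end{enumerate}
\end{rem}

\subsection{Divergences}\label{ssec:div}
For $\rho,\omega\geq0$, let
$\widetilde Q_\alpha(\rho\|\omega)\coloneqq\tr[(\omega^{\frac{1-\alpha}{2\alpha}}\rho\,\omega^{\frac{1-\alpha}{2\alpha}})^\alpha]$.
For states $\rho,\omega$ and $\alpha\in(0,1)\cup(1,\infty)$, the \emph{Petz divergence} and the \emph{sandwiched divergence} are
\begin{equation}
D_\alpha(\rho\|\omega)\coloneqq\frac{1}{\alpha-1}\log\tr[\rho^\alpha\omega^{1-\alpha}],
\qquad
\widetilde D_\alpha(\rho\|\omega)\coloneqq\frac{1}{\alpha-1}\log\widetilde Q_\alpha(\rho\|\omega).
\end{equation}
Both are set to $\infty$ if $\rho\,\omega=0$, or if $\alpha>1$ and $\rho\not\ll\omega$.
At $\alpha=1$, both are given by the relative entropy $D(\rho\|\omega)$, which is $\tr[\rho(\log\rho-\log\omega)]$ if $\rho\ll\omega$ and $\infty$ otherwise.
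Both are non-decreasing in $\alpha$ and continuous on $\alpha\in(0,1)$, and $\widetilde D_\infty\coloneqq\lim_{\alpha\to\infty}\widetilde D_\alpha$ equals $\log\|\omega^{-1/2}\rho\,\omega^{-1/2}\|_\infty$ if $\rho\ll\omega$~\cite{mueller2013quantum,tomamichel2016quantum}.

To treat the two divergences together, we define for $K,\omega\geq0$
\begin{equation}\label{eq:Q}
Q(\omega)\coloneqq\tr[(\omega^{s/2}K\omega^{s/2})^z],
\qquad
(K,s,z)=
\begin{cases}
(\rho^\alpha,\,1-\alpha,\,1)&\text{(Petz)},\\
(\rho,\,\frac{1-\alpha}{\alpha},\,\alpha)&\text{(sandwiched)}.
\end{cases}
\end{equation}
For $\alpha\in(0,1)\cup(1,\infty)$, either divergence equals $-\frac1{sz}\log Q(\omega)$ whenever it is finite.

\section{Main results}\label{sec:main}

\subsection{Optimizers and fixed points}
Consider the function $Q$ in~\eqref{eq:Q} for an arbitrary non-zero $K\geq0$ on $AB$ and real $s\neq0$, $z>0$.
An \emph{optimizer} for $(K,s,z)$ is a maximizer of $Q$ over $\cP$ if $s>0$, and a minimizer of $Q$ over $\cP_{>0}$ if $s<0$.
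A \emph{fixed point} for $(K,s,z)$ is a state $\omega\in\cP_{>0}$ such that
\begin{equation}\label{eq:fixed}
\omega=\eta_A\otimes\eta_B,
\qquad\text{where}\qquad
\eta\coloneqq\frac{(\omega^{s/2}K\omega^{s/2})^z}{Q(\omega)}.
\end{equation}

\begin{thm}[Unique optimizer and fixed point]\label{thm:fixed}
Let $K\geq0$ be an operator on $AB$ with $K_A>0$ and $K_B>0$. Suppose that
\begin{equation}\label{eq:range}
s\in(0,\tfrac12),\ z\in(0,1]
\qquad\text{or}\qquad
s\in(-\infty,0),\ z\in[1,\infty).
\end{equation}
Then $(K,s,z)$ has exactly one optimizer and exactly one fixed point, and the two coincide.
\end{thm}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\begin{rem}[The threshold $s=\frac12$]
The theorem fails for $s\geq\frac12$.
Let $K$ be the projection onto $d^{-1/2}\sum_{i=1}^{d}\ket{i,i}$, where $d=d_A=d_B\geq2$.
The maximally mixed state is then a fixed point with $Q=d^{-2sz}$, whereas $\proj{1,1}$ gives $Q=d^{-z}\geq d^{-2sz}$.
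\end{rem}

\subsection{Additivity of the doubly minimized Petz and sandwiched R\'enyi mutual information}

\begin{thm}[Additivity]\label{thm:add}
Let $\rho_{AB}\in\cS(AB)$ and $\rho'_{DE}\in\cS(DE)$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Petz case:} For all $\alpha\in[\frac12,\infty)$,
\begin{equation}
I_\alpha^\dd(AD:BE)_{\rho\otimes\rho'}=I_\alpha^\dd(A:B)_\rho+I_\alpha^\dd(D:E)_{\rho'}.
\end{equation}
\item \emph{Sandwiched case:} For all $\alpha\in[\frac23,\infty]$,
\begin{equation}
\widetilde I_\alpha^\dd(AD:BE)_{\rho\otimes\rho'}=\widetilde I_\alpha^\dd(A:B)_\rho+\widetilde I_\alpha^\dd(D:E)_{\rho'}.
\end{equation}
\end{enumerate}
Moreover, the minimizer in~\eqref{eq:prmi} for $\alpha\in(\frac12,\infty)$, and in~\eqref{eq:srmi} for $\alpha\in(\frac23,\infty)$, is unique and belongs to $\cS_{\sim\rho_A}(A)\times\cS_{\sim\rho_B}(B)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:add}.
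\end{proof}

\subsection{Duality for the doubly minimized sandwiched R\'enyi mutual information}

\begin{thm}[Duality]\label{thm:dual}
Let $\ket{\rho}_{ABC}$ be a purification of $\rho_{AB}\in\cS(AB)$.
Given $\alpha$, define $\beta$ by $\frac1\alpha+\frac1\beta=2$, and let
$f(\sigma,\mu)\coloneqq\widetilde Q_\beta(\rho_{AC}\|\sigma_A^{-1}\otimes\mu_C)$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\in[\frac23,1)$, then
\begin{equation}\label{eq:dual-a}
\exp\big((1-\beta)\widetilde I_\alpha^\dd(A:B)_\rho\big)
=\sup_{\sigma\in\cS(A)}\,\inf_{\mu\in\cS_{>0}(C)}f(\sigma,\mu)
=\inf_{\mu\in\cS_{>0}(C)}\,\sup_{\sigma\in\cS(A)}f(\sigma,\mu).
\end{equation}
\item If $\alpha\in(1,\infty]$, then
\begin{equation}\label{eq:dual-b}
\exp\big((1-\beta)\widetilde I_\alpha^\dd(A:B)_\rho\big)
=\inf_{\sigma\in\cS_{\sim\rho_A}(A)}\,\sup_{\mu\in\cS(C)}f(\sigma,\mu)
=\sup_{\mu\in\cS(C)}\,\inf_{\sigma\in\cS_{\sim\rho_A}(A)}f(\sigma,\mu).
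\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\begin{rem}[Orders below $\frac23$]\label{rem:below}
In~\cite{burri2024properties}, the first equality in~\eqref{eq:dual-a} is also recorded for $\alpha\in(\frac12,\frac23)$.
This is the earlier duality for a single minimization~\cite{hayashi2016correlation}, optimized over $\sigma$, and it plays no role in our theorems.
For completeness, its usual proof is given at the end of Appendix~\ref{app:dual}.
\end{rem}

\appendix

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Let $R:\supp(K)\to AB$ be the restriction of $K^{1/2}$, so that $R$ is injective and $RR^\dagger=K$.
For $T\coloneqq\omega^{s/2}R$, the operators $TT^\dagger$ and $T^\dagger T$ have the same non-zero eigenvalues. Therefore,
\begin{equation}\label{eq:QM}
Q(\omega)=\tr[M_\omega^z],\qquad\text{where}\qquad M_\omega\coloneqq R^\dagger\omega^sR.
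\end{equation}
If $\omega>0$, then $M_\omega>0$, and we set $L_\omega\coloneqq RM_\omega^{z-1}R^\dagger$.
The identity $T(T^\dagger T)^{z-1}T^\dagger=(TT^\dagger)^z$ reads
\begin{equation}\label{eq:L}
\omega^{s/2}L_\omega\,\omega^{s/2}=(\omega^{s/2}K\omega^{s/2})^z.
\end{equation}
Taking partial traces, we see that $\omega=\sigma\otimes\tau\in\cP_{>0}$ is a fixed point iff
\begin{equation}\label{eq:stationary}
\tr_B[L_\omega\tau^s]=Q(\omega)\,\sigma^{1-s}
\qquad\text{and}\qquad
\tr_A[L_\omega\sigma^s]=Q(\omega)\,\tau^{1-s}.
\end{equation}

\subsection{Lemmas for Theorem~\ref{thm:fixed}}

\begin{lem}[Optimizers are fixed points]\label{lem:exist}
Under the assumptions of Theorem~\ref{thm:fixed}, an optimizer exists, and every optimizer is a fixed point.
\end{lem}
\begin{proof}
We first show that optimizers exist and are positive definite.

Case 1: $s<0$.
For $\omega=\sigma\otimes\tau\in\cP_{>0}$, we have $\tau^s\geq1$, so
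\begin{equation}
d_Ad_B\,Q(\omega)^{1/z}\geq\tr[M_\omega]=\tr[K\omega^s]\geq\tr[K_A\sigma^s].
\end{equation}
Since $K_A>0$, the right-hand side diverges as the smallest eigenvalue of $\sigma$ tends to zero.
The same applies to $\tau$.
Hence, the sublevel sets of $Q$ in $\cP_{>0}$ are compact, and a minimizer exists.

Case 2: $s\in(0,\frac12)$.
A maximizer exists because $Q$ is continuous on $\cP$.
Let $\omega=\sigma\otimes\tau$ be any maximizer, and let $\Pi_\omega,\Pi_\sigma,\Pi_\tau$ be the projections onto the respective kernels.
For $\varepsilon>0$ smaller than all non-zero eigenvalues of $\sigma$ and $\tau$, the operator
$\omega_\varepsilon\coloneqq(\sigma+\varepsilon\Pi_\sigma)\otimes(\tau+\varepsilon\Pi_\tau)$
satisfies $\omega^s+\varepsilon^{2s}\Pi_\omega\leq\omega_\varepsilon^s\leq1$.
In particular, $0<M_{\omega_\varepsilon}\leq\|K\|_\infty$.
As $z\leq1$, the inequality~\eqref{eq:tangent} gives
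\begin{equation}
Q(\omega_\varepsilon)-Q(\omega)
\geq z\tr[M_{\omega_\varepsilon}^{z-1}(M_{\omega_\varepsilon}-M_\omega)]
\geq z\|K\|_\infty^{z-1}\,\varepsilon^{2s}\tr[K\Pi_\omega].
\end{equation}
On the other hand, $Q(\omega_\varepsilon)\leq\tr[\omega_\varepsilon]^{sz}Q(\omega)=Q(\omega)+O(\varepsilon)$ by homogeneity and maximality.
Since $2s<1$, this forces $\tr[K\Pi_\omega]=0$.
Because $\Pi_\omega\geq\Pi_\sigma\otimes1$ and $K_A>0$, it follows that $\Pi_\sigma=0$. Likewise, $\Pi_\tau=0$.

Now, in either case, let $\omega=\sigma\otimes\tau>0$ be an optimizer.
For $X>0$ on $A$, let $\sigma_X\coloneqq X^{1/s}/\tr[X^{1/s}]$.
The function
\begin{equation}
X\mapsto\log Q(\sigma_X\otimes\tau)=\log\tr[(R^\dagger(X\otimes\tau^s)R)^z]-sz\log\tr[X^{1/s}]
\end{equation}
has an extremum at $X=\sigma^s$, so its gradient vanishes there.
By Remark~\ref{rem:facts}~(b), this gradient is $z\tr_B[L_\omega\tau^s]/Q(\omega)-z\sigma^{1-s}$.
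This proves the first equation in~\eqref{eq:stationary}, and the second follows by symmetry.
\end{proof}

\begin{lem}[Uniqueness for $z=1$]\label{lem:unique}
Under the assumptions of Theorem~\ref{thm:fixed} with $z=1$, there is at most one fixed point.
\end{lem}
\begin{proof}
For $X,X'>0$, Hilbert's projective metric is
\begin{equation}
h(X,X')\coloneqq\min\{\log(b/a):a,b>0,\ aX\leq X'\leq bX\}.
\end{equation}
It is non-negative, is unchanged by rescaling either argument, and vanishes iff $X\propto X'$.
By its definition, it does not increase under the maps $Y\mapsto\tr_B[KY]$ and $X\mapsto\tr_A[KX]$, which are linear and preserve both order and positive definiteness.
By Remark~\ref{rem:facts}~(a), $h(X^r,X'^r)\leq|r|\,h(X,X')$ for $r\in[-1,1]$.

Let $r\coloneqq\frac{s}{1-s}$. Then $|r|<1$ because $s<\frac12$.
For $z=1$, we have $L_\omega=K$.
By~\eqref{eq:stationary}, the powers $X\coloneqq\sigma^s$ and $Y\coloneqq\tau^s$ of a fixed point therefore satisfy
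\begin{equation}
X\propto(\tr_B[KY])^r,\qquad Y\propto(\tr_A[KX])^r.
\end{equation}
If $X',Y'$ come from a second fixed point, then
\begin{equation}
h(X,X')\leq|r|\,h(Y,Y')\leq r^2\,h(X,X').
\end{equation}
Thus, both distances vanish, and the two fixed points are equal by normalization.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
For $z=1$, the theorem follows from Lemmas~\ref{lem:exist} and~\ref{lem:unique}.

For general $z$, a fixed point exists by Lemma~\ref{lem:exist}. Let $\omega$ be any fixed point.
The operator $L_\omega$ dominates a positive multiple of $K$, so its marginals are positive definite.
By~\eqref{eq:L}, $\omega$ is also a fixed point for $(L_\omega,s,1)$, and hence the unique optimizer for $(L_\omega,s,1)$.
Consequently, for every $\omega'\neq\omega$ in $\cP$ (if $s>0$) or in $\cP_{>0}$ (if $s<0$),
\begin{equation}\label{eq:key}
s\big(Q(\omega')-Q(\omega)\big)
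\leq sz\tr[M_\omega^{z-1}(M_{\omega'}-M_\omega)]
=sz\big(\tr[L_\omega\omega'^s]-\tr[L_\omega\omega^s]\big)<0.
\end{equation}
The first inequality is~\eqref{eq:tangent} if $s>0$ and its reverse if $s<0$, see~\eqref{eq:range}.
So every fixed point is the unique optimizer for $(K,s,z)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}

\subsection{Lemma for Theorem~\ref{thm:add}}
The following lemma serves only to remove the kernels of the marginals.

\begin{lem}[Restriction to the support]\label{lem:support}
Let $s\in(-\infty,0)\cup(0,1)$, let $\rho_A,\sigma\in\cS(A)$, and let $P$ be the projection onto $\supp(\rho_A)$.
Suppose that $P\sigma\neq0$, and that $\rho_A\ll\sigma$ if $s<0$.
Then $P\sigma^sP=c^s\hat\sigma^s$ for a state $\hat\sigma\ll\rho_A$ and a number $0<c\leq\tr[P\sigma]$.
If $s<0$, then $\hat\sigma\in\cS_{\sim\rho_A}(A)$.
\end{lem}
\begin{proof}
Regard $X\coloneqq P\sigma^sP$ as an operator on $\supp(\rho_A)$, with orthonormal eigenbasis $\{\ket{i}\}$.
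It is non-zero, and it is positive definite if $s<0$.
By Jensen's inequality for the convex function $x\mapsto x^{1/s}$,
\begin{equation}
c\coloneqq\tr[X^{1/s}]=\sum_i\bra{i}\sigma^s\ket{i}^{1/s}\leq\sum_i\bra{i}\sigma\ket{i}=\tr[P\sigma].
\end{equation}
Take $\hat\sigma\coloneqq X^{1/s}/c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:add}}
\begin{proof}
Let $\alpha_0\coloneqq\frac12$ in the Petz case and $\alpha_0\coloneqq\frac23$ in the sandwiched case.

Case 1: $\alpha\in(\alpha_0,1)\cup(1,\infty)$.
Choose $(K,s,z)$ as in~\eqref{eq:Q}. Then~\eqref{eq:range} holds.
If the divergence of $\rho$ from $\sigma\otimes\tau$ is finite, then Lemma~\ref{lem:support} applies, and $Q(\sigma\otimes\tau)=c^{sz}Q(\hat\sigma\otimes\tau)$ by~\eqref{eq:QM} and $PR=R$.
Replacing $\sigma$ by $\hat\sigma$ thus changes the divergence by $\log c\leq0$, which is negative unless $\sigma\ll\rho_A$.
The same holds for $\tau$.
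We may therefore restrict $A,B,D,E$ to the supports of the marginals without changing any infimum or minimizer.

Now $K_A,K_B>0$, since $K$ and $\rho$ have the same support.
For $\alpha>1$, the divergence from $\omega\in\cP$ is finite iff $\omega>0$.
So, for either sign of $s$, the minimizers of the divergence are the optimizers for $(K,s,z)$, and Theorem~\ref{thm:fixed} proves the claim about minimizers.

Let $\omega$ and $\omega'$ be the fixed points associated with $\rho$ and $\rho'$, and let $\eta$ and $\eta'$ be as in~\eqref{eq:fixed}.
The triple associated with $\rho\otimes\rho'$ is $(K\otimes K',s,z)$.
For this triple, the state $\omega\otimes\omega'$, which is a positive definite product state across $AD:BE$, produces $\eta\otimes\eta'$ in~\eqref{eq:fixed}.
Hence, it is a fixed point, and it is the optimizer by Theorem~\ref{thm:fixed}.
Since $Q$ is multiplicative under tensor products, additivity follows.

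Case 2: $\alpha=1$. All claims follow from
$D(\rho\|\sigma\otimes\tau)=D(\rho\|\rho_A\otimes\rho_B)+D(\rho_A\|\sigma)+D(\rho_B\|\tau)$
and the additivity and positive definiteness of the relative entropy.

Case 3: $\alpha=\alpha_0$.
The divergence of order $\alpha_0$ is the infimum of those of order $\alpha>\alpha_0$.
Exchanging two infima shows that the doubly minimized quantity is right-continuous at $\alpha_0$.
Additivity now follows from Case~1.

Case 4: $\alpha=\infty$ (sandwiched).
Let $\ell\coloneqq\lim_{\alpha\to\infty}\widetilde I_\alpha^\dd(A:B)_\rho\leq\widetilde I_\infty^\dd(A:B)_\rho<\infty$.
For $\alpha\in(1,\infty)$, consider the set of $\omega\in\cP$ with $\omega\ll\rho_A\otimes\rho_B$ and $\widetilde D_\alpha(\rho\|\omega)\leq\ell$.
These sets are non-empty by Case~1, compact by the proof of Lemma~\ref{lem:exist}, and decreasing in $\alpha$.
They have a common element $\omega$, which satisfies $\widetilde D_\infty(\rho\|\omega)\leq\ell$.
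Hence, $\widetilde I_\infty^\dd(A:B)_\rho=\ell$, and additivity again follows from Case~1.
\end{proof}

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}
\begin{proof}
Let $s\coloneqq\frac1\alpha-1\in[-1,0)\cup(0,\frac12]$, so that $\frac1\beta=1-s$ and $1-\beta=-s\beta$.

We may assume that $\rho_A,\rho_B>0$.
Indeed, by Appendix~\ref{app:add}, restricting $A$ and $B$ to these supports does not change $\widetilde I_\alpha^\dd(A:B)_\rho$.
It clearly does not change the other expressions in~\eqref{eq:dual-b}.
As for~\eqref{eq:dual-a}, $f$ depends on $\sigma$ only through $P\sigma^sP$.
So either $f(\sigma,\cdot)=0$, or Lemma~\ref{lem:support} gives $f(\sigma,\cdot)=c^{s\beta}f(\hat\sigma,\cdot)\leq f(\hat\sigma,\cdot)$.

Define
\begin{equation}
G_s(\sigma,\tau,\mu)\coloneqq\bra{\rho}\sigma_A^s\otimes\tau_B^s\otimes\mu_C^{-s}\ket{\rho},
\qquad
H_s\coloneqq-\frac1s\log G_s.
\end{equation}
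Below, a variable with a positive exponent in $G_s$ ranges over all states, and a variable with a negative exponent ranges over the positive definite states.
Apply~\eqref{eq:holder} with $t=-s$ to the marginal on $C$ of $(\sigma\otimes\tau)^{s/2}\ket\rho$, and with $t=s$ to the marginal on $B$ of $(\sigma^{s/2}\otimes\mu^{-s/2})\ket\rho$.
Complementary marginals of a vector have the same non-zero eigenvalues, so this yields
\begin{equation}\label{eq:partial}
\sup_\mu H_s=\widetilde D_\alpha(\rho_{AB}\|\sigma\otimes\tau),
\qquad
\inf_\tau H_s=\frac1{1-\beta}\log f(\sigma,\mu).
\end{equation}
The theorem is therefore the statement that equality holds in the trivial inequalities
\begin{equation}\label{eq:chain}
\widetilde I_\alpha^\dd(A:B)_\rho
=\inf_\sigma\inf_\tau\sup_\mu H_s
\geq\inf_\sigma\sup_\mu\inf_\tau H_s
\geq\sup_\mu\inf_\sigma\inf_\tau H_s.
\end{equation}

Case 1: $s\in(-1,0)\cup(0,\frac12)$.
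Let $\omega$ be the fixed point for $(\rho_{AB},s,\alpha)$, and let $q\coloneqq Q(\omega)$.
Let $\ket\phi\coloneqq\omega^{s/2}\ket\rho$ and $\hat\mu\coloneqq\phi_C^\alpha/q$.
Then $\hat\mu\in\cS_{\sim\rho_C}(C)$ and $\hat\mu^{-s}=q^s\phi_C^{\alpha-1}$.
By the Schmidt decomposition and~\eqref{eq:L},
\begin{equation}
\tr_C[\proj{\phi}\,\phi_C^{\alpha-1}]=\phi_{AB}^\alpha=\omega^{s/2}L_\omega\,\omega^{s/2}.
\end{equation}
Hence, $G_s(\sigma,\tau,\hat\mu)=q^s\tr[L_\omega(\sigma\otimes\tau)^s]$.
By the last inequality in~\eqref{eq:key}, $H_s(\sigma,\tau,\hat\mu)$ is minimal at $\sigma\otimes\tau=\omega$, where $\tr[L_\omega\omega^s]=q$. Thus,
\begin{equation}\label{eq:saddle}
\inf_\sigma\inf_\tau H_s(\sigma,\tau,\hat\mu)=-\frac{1+s}{s}\log q=\frac{\log q}{\alpha-1}=\widetilde I_\alpha^\dd(A:B)_\rho.
\end{equation}
This gives equality in~\eqref{eq:chain} whenever $\hat\mu$ is admissible.
The only other possibility is that $s>0$ and $\rho_C$ is singular.
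Then we use $(1-\varepsilon)\hat\mu+\varepsilon\nu$ instead, where $\nu$ is maximally mixed on $\ker(\rho_C)$.
This changes~\eqref{eq:saddle} by $\log(1-\varepsilon)$, and we let $\varepsilon\to0$.

Case 2: $s\in\{-1,\frac12\}$.
Let $t,t'$ be non-zero and of equal sign.
The map $\nu\mapsto\nu'\coloneqq\nu^{t/t'}/\tr[\nu^{t/t'}]$ is a support-preserving bijection of the states on a $d$-dimensional space.
Since $\tr[\nu^p]$ lies between $1$ and $d^{1-p}$ for $p>0$, we have $\nu^t=\lambda\,(\nu')^{t'}$ with $|\log\lambda|\leq|t-t'|\log d$.
Apply this substitution to $\sigma$, $\tau$, and $\mu$.
If $J(s)$ denotes any one of the three nested optimizations in~\eqref{eq:chain}, then
\begin{equation}
|sJ(s)-s'J(s')|\leq|s-s'|\log(d_Ad_Bd_C)
\end{equation}
for all $s'$ as in Case~1 with the same sign as $s$.
Letting $s'\to s$ gives equality in~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of the statement in Remark~\ref{rem:below}]
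Here $s\in(\frac12,1)$, and~\eqref{eq:partial} holds as before, for arbitrary marginals.
Fix $\sigma$.
The function $G_s$ is continuous, concave in $\tau$ on the compact convex set $\cS(B)$, and convex in $\mu$ on the convex set $\cS_{>0}(C)$, because $x^s$ is operator concave and $x^{-s}$ is operator convex~\cite{carlen2010trace}.
Under these conditions, $\sup_\tau\inf_\mu G_s=\inf_\mu\sup_\tau G_s$ by the minimax theorem~\cite{sion1958general}.
So the first inequality in~\eqref{eq:chain} is an equality.
\end{proof}

\end{document}
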